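\documentclass{article}
\usepackage{times,amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\sg}{\sigma_{\mathrm{sig}}}
\newcommand{\poly}{\mathrm{poly}}

\title{On Simulating Sigmoidal Networks by Repeated Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Livni, Shalev-Shwartz and Shamir showed that a sigmoidal network with bounded
weights can be approximated by a slightly deeper network whose activation is
the square function. We give a one-page proof of this theorem that needs no
Chebyshev expansion and no complex analysis. It iterates two quadratic maps on
a pair of numbers $(a,b)$: one squares $a/b$, and the other squares $1-a-b$.
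The proof keeps the original bound on the depth, and it lowers the size
overhead from nearly linear in the weight bound to logarithmic.
\end{abstract}

\section{Introduction}

The choice of activation function has a large effect on what can be proved
about a neural network. With the square activation $\sigma_2(z)=z^2$ a network
computes a polynomial, so algebraic tools apply to it. With the sigmoid
$\sg(z)=1/(1+e^{-z})$ they do not apply directly. In their study of the
complexity of training, Livni, Shalev-Shwartz and Shamir \cite{LSS} connected
the two models by simulating sigmoidal networks with \emph{polynomial
networks}, that is, networks with the square activation. Such a simulation has
two costs:
\begin{enumerate}
\item \emph{Depth:} the number $B_t$ of layers spent on each original layer.
\item \emph{Size:} the number $B_n$ of neurons spent on each original neuron.
\end{enumerate}
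Suppose that the sigmoidal network has depth $t$, that the weights of each
neuron have $\ell_1$ norm at most $L$, and that we want accuracy $\epsilon$.
Theorem~4 of \cite{LSS} achieves
\begin{equation}\label{eq:old}
B_t=\tilde O\big(\log(tL+L\log\tfrac1\epsilon)\big),\qquad
B_n=\tilde O\big(tL+L\log\tfrac1\epsilon\big).
\end{equation}
We regard this as the main theorem of that paper. Both the learnability of
regularized depth-$2$ sigmoidal networks and the hardness of learning
polynomial networks of logarithmic depth are derived from it there.

The proof in \cite{LSS} imports a lemma of \cite{SSS}, obtained from a
Chebyshev expansion, which approximates the sigmoid by a power series with
controlled coefficients. It truncates this series, builds a subnetwork for
each monomial, and runs an induction that tracks both the error and the range
of the neurons. Standard tools shorten this route. The approximating
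polynomial can be taken from Bernstein's theorem on functions analytic in an
ellipse \cite[Ch.~8]{Tref} (see \cite[App.~A.2]{LZB} for an explicit degree
bound for the sigmoid), and polynomials have economical networks of
logarithmic depth \cite{LTY}. The analytic difficulty is then inside the cited
theorem. It arises because $\sg$ has poles at $\pm i\pi$, so its Taylor series
is useless on a long interval.

Work on homomorphic encryption, where only sums and products are available,
suggests another route. Cheon et al.\ \cite{CKKLL} compare two numbers by
alternately powering them and normalizing them with Goldschmidt's division
\cite{Gold}. Hong et al.\ \cite{Hong} use repeated squaring for the softmax
function, and Cheon, Kim and Park \cite{CKP} enlarge the domain of an
approximation at a cost logarithmic in the enlargement. Closest to this paper
is the softmax algorithm of Cho et al.\ \cite{Cho}. It exponentiates a
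scaled-down input and then interleaves normalization with squaring, calling
polynomial approximations of $\exp$ and of the inverse square root as
subroutines. They also observe that the intermediate normalizations may be
inexact. The interleaving idea and this observation are theirs. What we add is
a version that needs no subroutine for normalization and whose output has an
exact formula, so that it becomes a short proof of (\ref{eq:old}).

The paper contains the following results:
\begin{itemize}
\item We prove the simulation theorem from scratch (Thm.~\ref{thm:main}). The
only approximation result used is Taylor's formula for $e^y$ on
$[-\frac12,\frac12]$. The argument also gives more:
\begin{itemize}
\item The size overhead drops to $B_n=O(t\log L+\log\frac1\epsilon)$, and all
constants are explicit.
\item The simulated neurons take values in $[0,1]$, so their range needs no
separate induction.
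\end{itemize}
\item As complements, we give short proofs of the two learning guarantees for
which \cite{LSS} supply their own arguments (Thms.~\ref{thm:learn}
and~\ref{thm:geco}). These proofs streamline known methods, and
Thm.~\ref{thm:main} does not depend on them.
\end{itemize}

\section{Polynomial Networks}

We use the notation of \cite{LSS}. The class $\nn_{t,n,\sigma,L}$ consists of
the functions computed by layered feed-forward networks with at most $t$
layers and at most $n$ neurons, inputs excluded. Each neuron forms an affine
function of the previous layer, whose weights $\ww$ and bias $b$ satisfy
$\|\ww\|_1+|b|\le L$. Hidden neurons then apply $\sigma$, and output neurons,
of which there may be several, do not.\footnote{The proof of
Thm.~\ref{thm:main} also covers networks whose output neurons apply the
sigmoid.} We drop the subscript $L$ when the weights are unrestricted, and
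$\log$ denotes the base-$2$ logarithm.

\subsection{Expressiveness}

The following statement contains Theorem~4 of \cite{LSS}.

\begin{theorem}[Polynomial networks simulate sigmoidal networks]\label{thm:main}
Let $0<\epsilon<1$, $L\ge3$ and $t\in\mathbb N$. Put
\[
h=\lceil\log(2L)\rceil,\quad
q=\big\lceil\log\big((t+1)h+\log\tfrac1\epsilon\big)\big\rceil,\quad
B_t=4h+2q+1,\quad B_n=32h+12\cdot2^q ,
\]
so that $B_t=O(\log(tL+L\log\frac1\epsilon))$ and
$B_n=O(t\log L+\log\frac1\epsilon)$. Then each $f\in\nn_{t,n,\sg,L}$ has an
approximation $g\in\nn_{tB_t,nB_n,\sigma_2}$ with
$\|f(\xx)-g(\xx)\|_\infty\le\epsilon$ whenever $\|\xx\|_\infty\le1$.
\end{theorem}

The proof starts from a description of the sigmoid by two conditions:
\[
a/b=e^z\quad\text{and}\quad a+b=1\qquad\Longrightarrow\qquad a=\sg(z).
\]
Each condition is reached by repeated squaring. We begin with a pair whose
ratio is close to $e^{z/2^h}$, and squaring both entries $h$ times brings the
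ratio close to $e^z$. Multiplying both entries by $2-a-b$, which is
Goldschmidt's step, leaves the ratio alone and squares $1-a-b$. If all the
squarings came first, $a+b$ could become exponentially small in $L$, and too
many Goldschmidt steps would be needed. Three such steps after each squaring
keep $a+b$ in $[\frac12,1]$. The full proof is in Appendix~\ref{ap:main}.

\subsection{Training Time}

Consider learning with a margin, as in \cite{LSS}. The learner sees examples
$(\xx,\mathrm{sign}\,f(\xx))$, where $\xx\in\{0,1\}^d$ is drawn from an
arbitrary distribution on whose support $|f(\xx)|\ge1$. With a fixed
confidence, it must output a classifier of error at most $\epsilon$.

\begin{theorem}[Theorem 5 in \cite{LSS}]\label{thm:learn}
In this model, time $\poly\big(d^{4L\ln(11L^2+1)}/\epsilon\big)$ suffices to
learn $\nn_{2,n,\sg,L}$.
\end{theorem}

As in \cite{LSS}, one approximates $f$ by a polynomial and learns a halfspace
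over the monomials. Thm.~\ref{thm:main} already gives polynomial time for each
constant $L$. The stated exponent, however, requires a bound on the degree
that does not follow from our bound on the depth. Appendix~\ref{ap:learn}
obtains it in a few lines from Euler's expansion of $\tanh$.

\subsection{Learning 3-layer Polynomial Networks}

For $p=1,2,3$, let $\V_p$ be the set of products of $p$ linear forms
$\ww^\top\xx$ with $\|\ww\|_2=1$, and let $\V=\V_1\cup\V_2\cup\V_3$. Let
$\mathcal P_{3,k}$ be the set of combinations of $k$ members of $\V$ with
coefficients in $[-1,1]$. We wish to minimize
$R(f)=\frac1m\sum_{i=1}^m\ell(f(\xx_i),y_i)$, where $\ell$ is convex and
$\beta$-smooth in its first argument and
$\|\xx_i\|_2\le1$.\footnote{This normalization is left implicit in
\cite{LSS}. In this subsection only, we also let the input feed later layers
directly, as \cite{LSS} do for their depth-$2$ class. Without such edges, the
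size $5r$ below becomes $6r+1$.}

The algorithm of \cite{LSS}, a variant of GECO \cite{GECO}, has parameters
$\delta,\tau\in(0,1)$ and starts from $f_0=0$. Iteration $t$ works with the
linear functional
\[
\Lambda_t(g)=\frac1m\sum_{i=1}^m\ell'(f_{t-1}(\xx_i),y_i)\,g(\xx_i).
\]
It draws $s=\lceil2d\ln\frac1\delta\rceil$ independent uniform unit vectors
$\ww_{t,1},\dots,\ww_{t,s}$. It then maximizes $\Lambda_t$, up to a factor
$1-\tau$, over $\V_1$, over $\V_2$, and, for each $j$, over the members of
$\V_3$ with first factor $\ww_{t,j}^\top\xx$. Each of these is a singular
vector computation. The best candidate is called $g_t$, and $f_t$ minimizes
$R$ over the span of $g_1,\dots,g_t$.

\begin{theorem}\label{thm:geco}
Let $\epsilon>0$ and $r>\frac{4d\beta k^2}{\epsilon(1-\tau)^2}$. Then
$f_r\in\nn_{3,5r,\sigma_2}$, and with probability at least $1-\delta$ we have
$R(f_r)\le\min_{f^*\in\mathcal P_{3,k}}R(f^*)+\epsilon$.
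\end{theorem}

This is Theorem~7 of \cite{LSS}, with success probability $1-\delta$ in place
of $(1-\delta)^r$. The proof, in Appendix~\ref{ap:geco}, uses the ingredients
of \cite{GECO,LSS}. The one change is to apply the probabilistic estimate once
to the whole run, and not to each iteration.

\begin{thebibliography}{99}

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36(4), 1989.

\bibitem{CKKLL} J.~H. Cheon, D.~Kim, D.~Kim, H.~H. Lee, and K.~Lee. Numerical
method for comparison on homomorphically encrypted numbers. In
\emph{ASIACRYPT}, 2019.

\bibitem{CKP} J.~H. Cheon, W.~Kim, and J.~H. Park. Efficient homomorphic
evaluation on large intervals. Cryptology ePrint Archive, 2022/280.

\bibitem{Cho} W.~Cho, G.~Hanrot, T.~Kim, M.~Park, and D.~Stehl\'e. Fast and
accurate homomorphic softmax evaluation. In \emph{ACM CCS}, 2024.
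arXiv:2410.11184.

\bibitem{Estrin} G.~Estrin. Organization of computer systems: the fixed plus
variable structure computer. In \emph{Western Joint Computer Conference}, 1960.

\bibitem{Gold} R.~E. Goldschmidt. \emph{Applications of division by
convergence}. Master's thesis, MIT, 1964.

\bibitem{Hong} S.~Hong, J.~H. Park, W.~Cho, H.~Choe, and J.~H. Cheon. Secure
tumor classification by shallow neural network using homomorphic encryption.
\emph{BMC Genomics}, 23, 2022.

\bibitem{LTY} B.~Li, S.~Tang, and H.~Yu. Better approximations of high
dimensional smooth functions by deep neural networks with rectified power
units. arXiv:1903.05858, 2019.

\bibitem{LZB} M.~Li, P.~Zhang, and X.~Bing. Nonparametric maximum likelihood
estimation for mixtures of logistic regressions. arXiv:2611.14445, 2026.

\bibitem{LSS} R.~Livni, S.~Shalev-Shwartz, and O.~Shamir. On the computational
efficiency of training neural networks. In \emph{NIPS}, 2014. arXiv:1410.1141.

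\bibitem{GECO} S.~Shalev-Shwartz, A.~Gonen, and O.~Shamir. Large-scale convex
minimization with a low-rank constraint. In \emph{ICML}, 2011.

\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning
kernel-based halfspaces with the zero-one loss. In \emph{COLT}, 2010.

\bibitem{Tref} L.~N. Trefethen. \emph{Approximation Theory and Approximation
Practice}. SIAM, 2013.

\end{thebibliography}

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Thm.~\ref{thm:main}}\label{ap:main}

Call a quantity \emph{available} at a layer if it is an affine function of the
outputs of that layer. Since
\begin{equation}\label{eq:prod}
uv=\Big(\frac{u+v}2\Big)^2-\Big(\frac{u-v}2\Big)^2,
\end{equation}
if $u,v,w$ are available at one layer, then four square neurons make
$uv+w\cdot1$ available at the next. We call this an \emph{operation}. We first
simulate a single sigmoid.

\begin{lemma}\label{lem:one}
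Let $h\ge1$ and $q\ge2$ be integers, and let $M=2^q$. There is a polynomial
network with $4h+2q$ hidden layers and fewer than $32h+12M$ hidden neurons
whose output $p(z)$ satisfies
\[
0\le p(z)\le1\quad\text{and}\quad|p(z)-\sg(z)|\le2^{h-M}
\qquad\text{for all }|z|\le2^{h-1}.
\]
\end{lemma}

\begin{proof}
\emph{The starting pair.} Let $y=z/2^h\in[-\frac12,\frac12]$ and
$E=\sum_{j<M}y^j/j!$. By Taylor's formula and $M\ge4$,
\[
|Ee^{-y}-1|\le e^{1/2}\,2^{-M}/M!\le2^{-M-1}.
\]
Hence $E=e^{y+\eta}$ with $|\eta|\le2^{-M}$. Call a pair $(a,b)$ \emph{good}
if $a,b>0$ and $\frac12\le a+b\le1$. As $|y+\eta|\le\frac9{16}<\ln2$, we have
$\frac12\le E\le2$, so the pair $(E/3,1/3)$ is good.

\emph{The iteration.} The \emph{ratio} of a pair is $a/b$, and its
\emph{defect} is $\rho=1-a-b$. Define
\[
S(a,b)=(a^2,\,b^2),\qquad G(a,b)=\big((1+\rho)a,\,(1+\rho)b\big).
\]
The map $S$ squares the ratio. The map $G$ preserves the ratio and squares the
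defect, because $1-(1+\rho)(1-\rho)=\rho^2$. A \emph{round} is one application
of $S$ followed by three of $G$. A round takes good pairs to good pairs: after
$S$ the sum lies in $[\frac18,1]$, so the final defect lies between $0$ and
$(\frac78)^8<\frac12$.

Starting from $(E/3,1/3)$, perform $h$ rounds and then apply $G$ another $q$
times. The resulting pair $(a,b)$ has ratio $E^{2^h}=e^{z+2^h\eta}$ and defect
$\rho\in[0,2^{-M}]$. We output
\[
p(z)=a=(a+b)\cdot\frac{1}{1+b/a}=(1-\rho)\,\sg(z+2^h\eta).
\]
This lies in $[0,1]$. Since $\sg$ is $\frac14$-Lipschitz, it differs from
$\sg(z)$ by at most $2^{-M}+\frac142^{h-M}\le2^{h-M}$.

\emph{The cost.} We evaluate $E$ by Estrin's scheme \cite{Estrin}. The step
\[
(y;\ c_0,c_1,c_2,c_3,\dots)\ \mapsto\ (y^2;\ c_0+c_1y,\ c_2+c_3y,\ \dots)
\]
takes one layer, halves the list of coefficients, and preserves
$\sum_jc_jy^j$. Starting from $c_j=1/j!$, it yields $E$ after $q$ layers and
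$M-1+q$ operations. Each of the $4h+q$ applications of $S$ or $G$ takes one
layer and two operations. In total there are $4h+2q$ layers and
$8h+M-1+3q<8h+3M$ operations.
\end{proof}

\subsubsection{Back to the proof of Thm.~\ref{thm:main}}

Apply Lemma~\ref{lem:one} with the $h$ and $q$ of the theorem. Then
$2^{h-1}\ge L$, and $M\ge(t+1)h+\log\frac1\epsilon$ gives
$\gamma:=2^{h-M}\le\epsilon L^{-t}$.

Obtain $g$ from the network for $f$ by replacing every $\sg$ with $p$. The
value of each copy of $p$ is available at its last hidden layer, so the copies
in the next layer can read it at no cost. Each original layer therefore costs
at most $B_t$ layers, and each original neuron costs at most $B_n$ neurons,
output neurons included. Thus $g\in\nn_{tB_t,nB_n,\sigma_2}$.

Let $\|\xx\|_\infty\le1$. The affine function of each original neuron maps
inputs in $[-1,1]$ into $[-L,L]$, and $p$ maps $[-L,L]$ into $[0,1]$. So $p$
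is only evaluated on $[-L,L]$. Let $e_i$ be the largest difference between the
value of a neuron in layer $i$ of $f$ and the value of its replacement. Then
$e_0=0$, and $e_i\le\gamma+Le_{i-1}$ because $\sg$ is $1$-Lipschitz. Hence
\[
\|f(\xx)-g(\xx)\|_\infty\le\gamma\,(1+L+\dots+L^{t-1})\le\gamma L^t\le\epsilon.
\tag*{$\square$}
\]

\subsection{Proof of Thm.~\ref{thm:learn}}\label{ap:learn}

The next bound is of a classical type, and its proof is Hermite's
interpolation remainder written as a sum over poles. We use Euler's partial
fraction expansion, valid for all real $z$:
\[
\sg(z)-\tfrac12=\tfrac12\tanh\tfrac z2=\sum_{j=1,3,5,\dots}\frac{2z}{z^2+\pi^2j^2}.
\]

\begin{lemma}\label{lem:deg}
For $L\ge1$ and even $K\ge2$, some polynomial $P$ of degree less than $K$
satisfies $|P-\sg|\le e^{-K/L}$ on $[-L,L]$.
\end{lemma}

\begin{proof}
Let $Q(z)=T_K(z/L)$, where
$T_K(x)=\frac12\big((x+\sqrt{x^2-1})^K+(x-\sqrt{x^2-1})^K\big)$ is the
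Chebyshev polynomial. Then $Q$ is even and $|Q|\le1$ on $[-L,L]$. For $j\ge1$
the formula shows that $Q(i\pi j)$ is real, with
$|Q(i\pi j)|\ge\frac12(1+\pi/L)^K\ge\frac12e^{K/L}$. Set
\[
P(z)=\frac12+\sum_{j=1,3,5,\dots}\frac{2z}{z^2+\pi^2j^2}
\Big(1-\frac{Q(z)}{Q(i\pi j)}\Big).
\]
The bracket vanishes at $\pm i\pi j$, so each term is a polynomial of degree
less than $K$. The series converges at every real $z$, so $P$ is such a
polynomial too. The terms of Euler's expansion all have the same sign.
Therefore $|P-\sg|\le|\sg-\frac12|\cdot2e^{-K/L}\le e^{-K/L}$ on $[-L,L]$.
\end{proof}

Since $|f|\le L$, the margin assumption forces $L\ge1$. Let $K$ be the least
even integer with $K\ge L\ln(2L)$. Replacing $\sg$ by $P$ changes $f$ by at
most $Le^{-K/L}\le\frac12$, so it changes no label. The labels are thus given
by a halfspace over the $D\le(d+1)^{K-1}$ monomials of degree less than $K$.
Halfspaces over $D$ Boolean features can be learned by linear programming in
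time $\poly(D,1/\epsilon)$ \cite{BEHW}. Finally,
$K-1\le L\ln(2L)+1\le4L\ln(11L^2+1)$. \qed

\subsection{Proof of Thm.~\ref{thm:geco}}\label{ap:geco}

By (\ref{eq:prod}), a member of $\V$ takes at most four neurons in two hidden
layers. So $f_r$ has depth at most $3$ and size at most $4r+1\le5r$.

Let $\mu_t=\max_{\V}\Lambda_t$, which equals $\max_{\V}|\Lambda_t|$ because
$\V=-\V$. We claim that there is a unit vector $\ww_t^*$, determined by the
earlier iterations, such that
\begin{equation}\label{eq:oracle}
\Lambda_t(g_t)\ge(1-\tau)\,\mu_t\,|\ww_{t,j}^\top\ww_t^*|\qquad\text{for all }j.
\end{equation}
If the maximum is attained in $\V_1\cup\V_2$, any fixed unit vector will do.
Otherwise let $\ww_t^*,\uu^*,\vv^*$ give the factors of a maximizer. The
linear function
$\ww\mapsto\Lambda_t\big((\ww^\top\xx)(\uu^{*\top}\xx)(\vv^{*\top}\xx)\big)$
attains its maximum $\mu_t$ over the unit sphere at $\ww_t^*$, so it equals
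$\mu_t\,\ww^\top\ww_t^*$. Taking $\ww=\ww_{t,j}$, and negating $\uu^*$ if
necessary, gives (\ref{eq:oracle}).

By rotation invariance, the variables $X_{t,j}=(\ww_{t,j}^\top\ww_t^*)^2$ are
i.i.d., with values in $[0,1]$ and mean $1/d$. The averages
$Y_j=\frac1r\sum_{t\le r}X_{t,j}$ are therefore independent, and
$\frac1d=\mathbb EY_j\le\frac1{2d}+\mathbb P[Y_j\ge\frac1{2d}]$. So with
probability at least $1-(1-\frac1{2d})^s\ge1-\delta$, some $j$ has
$Y_j\ge\frac1{2d}$. Fix such a $j$.

Let $f^*$ minimize $R$ over $\mathcal P_{3,k}$ and put
$\Delta_t=R(f_t)-R(f^*)$. This sequence is nonincreasing, and we may assume
$\Delta_r>0$. Since $f_{t-1}$ minimizes $R$ over a linear space,
$\Lambda_t(f_{t-1})=0$. Convexity then gives
$\Delta_{t-1}\le-\Lambda_t(f^*)\le k\mu_t$. Now compare $f_t$ with
$f_{t-1}-\beta^{-1}\Lambda_t(g_t)\,g_t$. By smoothness, $|g_t(\xx_i)|\le1$ and
(\ref{eq:oracle}),
\[
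\Delta_{t-1}-\Delta_t\ \ge\ \frac{\Lambda_t(g_t)^2}{2\beta}\ \ge\
\frac{(1-\tau)^2X_{t,j}}{2\beta k^2}\,\Delta_{t-1}\Delta_t .
\]
Dividing by $\Delta_{t-1}\Delta_t$ and summing over $t$ gives
\[
\frac1{\Delta_r}\ \ge\ \frac{(1-\tau)^2\,rY_j}{2\beta k^2}\ \ge\
\frac{(1-\tau)^2\,r}{4d\beta k^2}\ >\ \frac1\epsilon .
\tag*{$\square$}
\]

\end{document}
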